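# A Simple Proof of the $(2k+1)$-Approximation for the $k$-Product Uncapacitated Facility Location Problem with Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract** In the metric $k$-product uncapacitated facility location problem with penalties, every open facility supplies a single product, and every client either receives all $k$ products or is rejected at a penalty. Yang and Luo showed that a solution of expected cost at most $2k+1$ times the optimum of a linear programming relaxation can be found in polynomial time when $k$ is fixed. We give an elementary proof of this bound against the same relaxation. We write down a feasible dual solution by a formula and choose the facilities by two greedy scans. The proof does not solve a linear program, and it uses neither strong duality, complementary slackness nor randomization. The algorithm is deterministic and runs in polynomial time even when $k$ is part of the input.

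**Keywords** $k$-product · Facility location · Penalty · Greedy algorithm · Approximation algorithm

**Mathematics Subject Classification** 90B80 · 68W25

## 1 Introduction

The uncapacitated facility location problem asks which facilities to open so that the opening costs plus the clients' service costs are as small as possible. For metric service costs, Shmoys et al. [1] found the first constant factor approximation by LP-rounding, and Chudak and Shmoys [2] sharpened their method with randomized rounding. Mettu and Plaxton [3] reached the ratio 3 by assigning a radius to each facility and scanning the facilities greedily. Archer et al. [4] and Pál and Tardos [5] read these radii as a dual solution and as cost shares, respectively.

In the $k$-product problem, a client needs $k$ products and a facility can supply only one of them. For metric costs, Huang and Li [6] obtained the ratio $2k-1$ when opening is free and $2k+1$ in general. This problem is also a special case of metric data placement, for which Swamy [7] and Etesami [8] gave the ratios $8$ and $1+2e$. Those two guarantees concern a different relaxation and do not allow a client to be rejected.

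Charikar et al. [9] studied facility location with penalties for one product, and Inamdar et al. [10] adapted the Mettu–Plaxton algorithm to that setting. For the metric $k$-product problem with penalties ($k$-PUFLPWP), Yang and Luo [11] proved the ratio $2k+1$. They solve a relaxation with a variable for every client and every sequence of $k$ sites, together with its dual. They then cluster the clients using complementary slackness and round each cluster at random. For derandomization they refer to Aardal et al. [12].

In this paper, we prove the same bound directly from the triangle inequality. The key observation is that the radii can be computed separately for each product, ignoring the competition of the products for sites. One assignment problem per client then turns them into a feasible dual solution of the $k$-product relaxation. A first greedy scan decides which product a site may supply, and a second decides which sites to open. Their losses add up, as $(2k-1)+2$, instead of multiplying.

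The radii, the second scan and the idea of Lemma 2 come from [3–5], and limiting a client's contribution by its penalty comes from [9, 10]. The first scan is a form of the clustering in [1, 12], and its factor $2k-1$ is the one obtained in [6] for free facilities. Our contribution is the dual solution for $k$ products and the way these ingredients are combined.

Section 2 gives the formulation. Section 3 presents the algorithm and its analysis. It ends with a condensed analysis of the rounding algorithm of [11], so that the theorem is also proved in its original wording. Section 4 concludes the paper.

## 2 The Formulation for the $k$-PUFLPWP

Let $I$ be a finite set of sites, $J$ a finite set of clients, and $k\geqslant 1$ the number of products. Opening site $i$ for product $l\in\{1,\dots,k\}$ costs $f_{li}$. Supplying one product from site $i$ to client $j$ costs $c_{ij}$, and rejecting client $j$ costs $e_j$. We assume throughout that:

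(a) all $f_{li}$, $c_{ij}$ and $e_j$ are non-negative;

(b) $c$ is symmetric and satisfies the triangle inequality on $I\cup J$.

Let $S$ be the set of sequences $s=(s^1,\dots,s^k)$ of $k$ distinct sites, where $s^l$ is to supply product $l$. Put $c_{sj}=\sum_l c_{s^lj}$. The variables $x_{sj}$, $y_{li}$ and $z_j$ indicate that $s$ serves $j$, that $i$ is opened for product $l$, and that $j$ is rejected. As in [11], the problem is

$$
\begin{aligned}
\text{(P1)}\quad \min\ & \sum_{l,i} f_{li}y_{li}+\sum_{s,j}c_{sj}x_{sj}+\sum_j e_jz_j\\
\text{s.t. }\ & \sum_{s}x_{sj}+z_j=1 \quad \forall j,\qquad \sum_{s:\,s^l=i}x_{sj}\leqslant y_{li}\quad \forall l,i,j,\\
& \sum_l y_{li}\leqslant 1\quad\forall i,\qquad x_{sj},y_{li},z_j\in\{0,1\}.
\end{aligned}
$$

The relaxation (P2) replaces the last line by $x,y,z\geqslant 0$. Its optimal value $Z_{\mathrm{LP}}$ is a lower bound for (P1). The dual of (P2) is

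$$
\begin{aligned}
\text{(P3)}\quad \max\ & \sum_j v_j\\
\text{s.t. }\ & v_j\leqslant c_{sj}+\sum_l w_{ls^lj}\quad\forall s,j,\\
& \sum_j w_{lij}\leqslant f_{li}\quad\forall l,i,\qquad v_j\leqslant e_j\quad\forall j,\qquad w\geqslant 0 .
\end{aligned}
$$

Our algorithm needs (P3) only through weak duality. If $(v,w)$ is feasible for (P3) and $(x,y,z)$ is optimal for (P2), then

$$
\sum_j v_j=\sum_{s,j}v_jx_{sj}+\sum_j v_jz_j\leqslant \sum_{s,j}c_{sj}x_{sj}+\sum_{l,i,j}w_{lij}y_{li}+\sum_j e_jz_j\leqslant Z_{\mathrm{LP}}. \tag{1}
$$

## 3 Approximation Algorithm for the $k$-PUFLPWP

Write $t^+=\max\{t,0\}$. The *radius* $r_{li}$ of site $i$ for product $l$ is the least $r\geqslant 0$ such that

$$
\sum_{j\in J}\min\{e_j,(r-c_{ij})^+\}=f_{li}.
$$

The left side increases continuously from $0$ to $\sum_j e_j$, so such an $r$ exists unless $f_{li}>\sum_j e_j$. In that case we put $r_{li}=\infty$. Define

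$$
w_{lij}=\min\{e_j,(r_{li}-c_{ij})^+\},\qquad d_{lij}=\max\{c_{ij},r_{li}\},\qquad v_j=\min\Big\{e_j,\ \min_{s\in S}\sum_l d_{ls^lj}\Big\}.
$$

We view $w_{lij}$ as the share of client $j$ in the opening cost $f_{li}$. The definitions give

$$
\sum_j w_{lij}\leqslant f_{li},\quad\text{with equality if } r_{li}<\infty, \tag{2}
$$

$$
c_{ij}+w_{lij}\leqslant d_{lij},\quad\text{with equality if } w_{lij}<e_j. \tag{3}
$$

**Algorithm G**

**Step 1** Reject every client with $v_j=e_j$, and let $A$ be the set of the other clients. For each $j\in A$, fix a sequence $s_j\in S$ with $\sum_l d_{ls_j^lj}=v_j$.

**Step 2** Scan $A$ in non-decreasing order of $v_j$. Make $j$ a *center* unless $s_j$ shares a site with the sequence of an earlier center. Let $X_l=\{s_h^l : h\text{ is a center}\}$.

**Step 3** For each product $l$, start with $Y_l=\varnothing$ and scan $X_l$ in non-decreasing order of $r_{li}$. Add $i$ to $Y_l$ unless some $b$ already in $Y_l$ has $c_{ib}\leqslant 2r_{li}$.

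**Step 4** For each $l$, open the sites of $Y_l$ for product $l$, and supply this product to every client in $A$ from a nearest site of $Y_l$.

We now analyze Algorithm G. The first lemma gives the lower bound.

**Lemma 1** *We have $\sum_j v_j\leqslant Z_{\mathrm{LP}}$.*

*Proof* By (1), it suffices to show that $(v,w)$ is feasible for (P3). In view of (2), only the first constraint needs checking. Fix $s$ and $j$. If $w_{ls^lj}=e_j$ for some $l$, its right side is at least $e_j\geqslant v_j$. Otherwise, by (3), its right side equals $\sum_l d_{ls^lj}\geqslant v_j$. ∎

The second lemma concerns a single product.

**Lemma 2** *Let $j\in J$, and let $a$ be a site of $Y_l$ nearest to $j$. Then $w_{lbj}=0$ for all $b\in Y_l\setminus\{a\}$, and*

$$
c_{aj}+w_{laj}\leqslant c_{ij}+2r_{li}\qquad\text{for all } i\in X_l .
$$

*Proof* For $b\in Y_l\setminus\{a\}$, Step 3 and the choice of $a$ give

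$$
2\max\{r_{la},r_{lb}\}<c_{ab}\leqslant c_{aj}+c_{bj}\leqslant 2c_{bj}.
$$

Hence $w_{lbj}=0$ and $d_{laj}\leqslant c_{bj}$. In particular, $d_{laj}\leqslant d_{lbj}$ for all $b\in Y_l$.

Now let $i\in X_l$. By Step 3, there is $b\in Y_l$ such that either $b=i$, or $r_{lb}\leqslant r_{li}$ and $c_{ib}\leqslant 2r_{li}$. In both cases, $c_{aj}+w_{laj}\leqslant d_{laj}\leqslant d_{lbj}\leqslant c_{ij}+2r_{li}$. ∎

**Theorem 1** *Under assumptions* (a) *and* (b), *Algorithm G returns a feasible integer solution of* (P1) *with total cost at most $(2k+1)Z_{\mathrm{LP}}$. It is deterministic and runs in time polynomial in $k$ and the input size.*

*Proof* If $A=\varnothing$, the cost is $\sum_j e_j=\sum_j v_j$ and Lemma 1 applies. Otherwise every $Y_l$ is non-empty. The sequences of the centers are pairwise disjoint and each consists of distinct sites, so $Y_1,\dots,Y_k$ are pairwise disjoint. The solution is therefore feasible. The definition of $d$ gives

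$$
c_{s_jj}\leqslant v_j\quad\text{and}\quad \sum_l r_{ls_j^l}\leqslant v_j\qquad\text{for all } j\in A. \tag{4}
$$

Thus all open facilities have finite radii, and by (2) the shares pay their opening costs exactly. Charge each client its shares in the open facilities, plus its penalty or service cost. By Lemma 1, it suffices to show that client $j$ is charged at most $(2k+1)v_j$.

A rejected client $j$ has at most one non-zero share per product, by Lemma 2, and each share is at most $e_j$. Its charge is at most $(k+1)e_j=(k+1)v_j$.

For $j\in A$, Step 2 provides a center $h$, possibly $j$ itself, such that $v_h\leqslant v_j$ and $s_h$ shares a site $i$ with $s_j$. By (4), we have $c_{ij}\leqslant v_j$, and each of the other $k-1$ sites $b$ of $s_h$ satisfies

$$
c_{bj}\leqslant (c_{bh}+c_{hi})+c_{ij}\leqslant c_{s_hh}+v_j\leqslant 2v_j .
$$

Hence $c_{s_hj}\leqslant(2k-1)v_j$. Apply Lemma 2 to $s_h^l\in X_l$ and sum over $l$. The charge of $j$ is at most

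$$
c_{s_hj}+2\sum_l r_{ls_h^l}\leqslant(2k-1)v_j+2v_h\leqslant(2k+1)v_j .
$$

As for the running time, each radius solves a piecewise linear equation with at most $2|J|$ breakpoints. Finding $v_j$ and $s_j$ is a minimum-cost assignment of $k$ products to distinct sites, which the Hungarian method [13] solves in polynomial time. The remaining steps are sorting and scanning. ∎

This completes the proof of the $(2k+1)$-approximation.

Theorem 1 of [11] is worded for a particular rounding procedure, Algorithm H, which we now treat for completeness. The argument below condenses the one in [11], which follows [2, 12]. It is independent of the proof above and, like Algorithm H itself, depends on optimal LP solutions.

Let $(x^*,y^*,z^*)$ and $(v^*,w^*)$ be optimal for (P2) and (P3). Put $C_j^*=\sum_s c_{sj}x^*_{sj}$, and let $I^{(j)}$ be the set of sites in sequences $s$ with $x^*_{sj}>0$. Algorithm H rejects the clients with $v_j^*=e_j$. While clients remain, it takes a remaining client $h$ minimizing $C_h^*+kv_h^*$ as a center and opens one sequence $s$, drawn with probability $x^*_{sh}$. Every remaining client $j$ with $I^{(j)}\cap I^{(h)}\neq\varnothing$ is assigned to $s$ and removed.

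**Proposition 1** (Yang and Luo [11]) *Under assumptions* (a) *and* (b), *Algorithm H returns a feasible integer solution of* (P1) *with expected cost at most $(2k+1)Z_{\mathrm{LP}}$.*

*Proof* For a client $j$ that is not rejected, complementary slackness gives $z_j^*=0$, so $(x^*_{sj})_s$ is a probability distribution. It also gives $c_{sj}\leqslant v_j^*$ whenever $x^*_{sj}>0$. The centers do not depend on the draws, and their sets $I^{(h)}$ are disjoint. So the output is feasible, and site $i$ is opened for product $l$ with probability at most $y^*_{li}$.

If $j$ is assigned with center $h$, a common site shows that $c_{hj}\leqslant v_h^*+v_j^*$. Since $c_{sj}\leqslant c_{sh}+kc_{hj}$, the expected service cost of $j$ is at most $C_h^*+kv_h^*+kv_j^*\leqslant C_j^*+2kv_j^*$. A rejected client pays $e_j=v_j^*$, which obeys the same final bound. The expected total is at most $\sum_{l,i}f_{li}y^*_{li}+\sum_jC_j^*+2k\sum_jv_j^*\leqslant(2k+1)Z_{\mathrm{LP}}$. ∎

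## 4 Concluding Remarks

The ratio $2k+1$ for the metric $k$-PUFLPWP follows from an explicit dual solution and two greedy scans. If all opening costs vanish, so do all radii and shares, and the proof of Theorem 1 gives $2k-1$. This extends the ratio of [6] for free facilities to the problem with penalties. We do not settle the question from [11] of whether a ratio independent of $k$ is attainable with penalties.
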